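# Herd or Reveal: A Short Proof of Convexity in Controlled Social Learning, and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Arghal, He, Saeedi Bidokhti and Sarkar study a planner who pays for the precision of the private signals in a herding model. Their central theorem asserts that the altruistic planner's value is convex in the public belief. Under the hypotheses as printed, with a cost that is concave on the whole control interval, we prove this in a few lines by computing the value: the planner either reveals the state at once or never invests. Those hypotheses, however, force an uninformative baseline signal or a zero cost. The intended model appears to be wider, with a cost that is concave only above an informative baseline. **In that generality the theorem is false**, and we give a counterexample that can be checked by hand. For the wider model we prove convexity under one explicit inequality. When the cost is linear and the planner is not myopic, this inequality is also necessary.

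## 1 Introduction

People who decide in sequence learn from two sources: what they are told privately and what they see others do. A platform that controls the first source also affects the second, because a choice is informative to others only if it responds to private advice.

Consider a service that advises homeowners, one after another, about a new heat pump. A generic report is free, and a more reliable one costs money. Once enough neighbors have bought the pump, a generic report can no longer change anyone's decision, and further purchases teach the neighborhood nothing. The service can let this happen. It can also pay once for a conclusive report, after which everyone can copy its recipient. Can it do better than the cheaper of these two plans?

Arghal et al. (2026), henceforth AHSS, formalize problems of this kind. Their Theorem 2, which we call the *convexity theorem*, says that the optimal value is convex in the public belief. They derive their description of the optimal altruistic policy from it. Their argument couples three infinite decision trees and compares products of belief updates along every path. We instead answer the question above, and read off convexity from the answer.

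**Contributions and Outline.**

1. **A Short Proof.** For costs concave on the entire control interval, the two plans above suffice. The proof evaluates one concave function at two endpoints (Theorem 1).
2. **A Counterexample.** For costs concave only above an informative baseline, convexity can fail. No proof of the convexity theorem can therefore cover that reading (Theorem 2).
3. **A Sharp Replacement.** One inequality guarantees convexity for all such costs. For linear costs and a positive discount factor, it characterizes convexity (Theorem 3).

Section 2 discusses earlier work and Section 3 sets out the model. Sections 4 and 5 treat the two readings of the cost assumption, and Section 6 concludes. All proofs are in the appendix, and none uses a result of AHSS.

## 2 Related Work

**Social Learning.** The underlying herding model is due to Banerjee (1992) and Bikhchandani et al. (1992). Smith et al. (2021) add a planner who sets the agents' decision rules, and Brandl et al. (2026) add one who chooses disclosure and transfers. The closest work to ours is AHSS. We know of no other proof or correction of their convexity theorem. Our counterexample uses the familiar imitation argument: an agent does at least as well as any predecessor she observes (see, e.g., Acemoglu et al., 2011).

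**Convexity in Bayesian Control.** If the law of the observations given the state and control does not depend on the belief, the value is a supremum of affine functions (Smallwood and Sondik, 1973; Nyarko, 1994). Proposition 5 is an instance of this classical fact. Unnormalized beliefs and Bellman verification are also standard tools. The reduction to extreme precisions appears in AHSS (Appendix C.5), where it is a consequence of the convexity theorem. We apply it to an explicit candidate for the value, so it needs no prior convexity result.

**Failures of Convexity.** Krishnamurthy (2012) shows that observing agents' actions in place of their signals can destroy the usual curvature of the value function in quickest detection. Our negative results exhibit the same mechanism in the AHSS model.

## 3 Social Learning Model

An unknown state $\omega\in\{G,B\}$ is drawn once. In period $i=1,2,\dots$, the planner publicly picks a precision $q_i\in[1/2,1]$. Agent $i$ receives a private binary signal that equals $\omega$ with probability $q_i$, independently of the past given $\omega$ and $q_i$. Everyone sees past precisions and actions. The public belief $b_i$ is the probability of $G$ given this record.

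### 3.1 The Agents

Each agent guesses the state and loses $C>0$ if she is wrong. She is Bayesian and follows her signal when indifferent. At belief $b$ and precision $q$ there are two cases.

- If $q\ge\max(b,1-b)$, she follows her signal. Her action reveals it, and the next public belief is her posterior.
- If $q<\max(b,1-b)$, she *herds*: she picks the publicly more likely state, and the public belief remains $b$.

In both cases she errs with probability $\min(b,1-b,1-q)$.

### 3.2 The Planner

Precision $q$ costs $\beta(q)\ge0$, and a baseline $p\in[1/2,1)$ is free, so $\beta(p)=0$. For a discount factor $\delta\in[0,1)$, the altruistic planner's value is

$$
V^*(b)=\sup_\pi\ \mathbb E^\pi\Big[-\sum_{i\ge1}\delta^{i-1}\big(\beta(q_i)+C\min(b_i,1-b_i,1-q_i)\big)\ \Big|\ b_1=b\Big].
$$

Stationary Markov policies and history-dependent policies give the same supremum (Appendix A.1). We distinguish two assumptions on the cost.

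- **(A1)** $\beta$ is concave on $[1/2,1]$.
- **(A2)** $\beta$ is concave on $[p,1]$. Precisions below $p$ may have any non-negative cost, or may be unavailable.

**Remark 1.** AHSS take $[1/2,1]$ as the control set and require $\beta$ to be non-negative, increasing, continuous and concave. Read literally, this gives (A1). But a non-negative concave function with an interior zero vanishes identically, so (A1) forces $p=1/2$ or $\beta\equiv0$. Their discussion and experiments use $p>1/2$ with nonzero costs, which suggests that (A2) is intended. We treat both.

## 4 The Altruistic Value under Concave Costs

Define

$$
t=\min\Big\{\frac{(1-\delta)\beta(1)}{C},\ \frac12\Big\}.
$$

When $t<1/2$, this is the error probability at which herding forever costs as much as one perfect signal.

**Theorem 1.** *Under (A1), for all $b\in[0,1]$,*

$$
V^*(b)=-\frac{C}{1-\delta}\,\min(b,\,1-b,\,t). \tag{1}
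$$

*In particular, $V^*$ is convex.*

The proof is in Appendix A.2. Suppose the future is valued by (1). Then the total loss from buying and publishing a signal is concave in its precision. So no signal does better than both a useless signal and a perfect one, and neither of those improves on (1).

## 5 The Altruistic Value with an Informative Baseline

Under (A2), the planner can learn for free at beliefs in $[1-p,p]$ but must pay to learn outside this interval. A slightly more confident public can therefore leave the planner worse off.

**Theorem 2.** *Let $C=1$, $\delta=1/2$, $p=4/5$, and $\beta(q)=10(q-4/5)$ for $q\ge4/5$. Then (A2) holds, and*

$$
V^*(1/6)\le-\tfrac13,\qquad V^*(4/5)\ge-\tfrac{38}{125}>-\tfrac13,\qquad V^*(5/6)\le-\tfrac13 .
$$

*Since $1/6<4/5<5/6$, the value is not convex.*

The proof is in Appendix A.3. The next result locates the boundary between Theorems 1 and 2.

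**Theorem 3.** *Assume (A2), and consider the inequality*

$$
t\le(1-p)\big[1-\delta(1-t)(1-2t)\big]. \tag{2}
$$

*(a) If (2) holds, then $V^*$ is given by (1) and is convex.*

*(b) If (2) fails, $\delta>0$, and $\beta(q)=k(q-p)$ on $[p,1]$, then $V^*$ is not convex.*

The proof is in Appendix A.4. For $\delta>0$, part (b) shows that no weaker condition on $(p,\delta,C,\beta(1))$ guarantees convexity. For $\delta=0$, the value is a supremum of convex one-period rewards and is always convex.

Inequality (2) holds when $p=1/2$ or $t=0$, and hence under (A1). It also holds whenever $\beta(1)\le C(1-p)$, since then $t\le(1-\delta)(1-p)$. The experiments of AHSS use $C=1$ and linear costs with $k\le0.9$. All of their instances with $\delta<1$ therefore satisfy (2) and cannot display the failure. For comparison, with $C=1$, $p=4/5$ and $\delta=1/2$, the value is convex exactly when $k\le(5\sqrt{57}-35)/2\approx1.37$.

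**Corollary 4.** *Under (A1), or under (A2) and (2), it is optimal to choose precision $1$ for $t<b<1-t$ and precision $p$ otherwise.*

The proof is in Appendix A.5. Apart from the boundary beliefs $t$ and $1-t$, this is the policy of AHSS's Theorem 3 with both of its thresholds equal to $t$.

Without (2), that theorem also needs amending. At $b=1/2$ it allows only the precisions $1/2$ and $1$. In the instance of our Theorem 2, stationary policies making these choices lose at least $1$ and $2$ respectively, whereas always choosing $p$ loses at most $2/5$.

**Remark 2.** The argument in AHSS (Appendix C.3) copies the precisions used from one prior into trees rooted at two other priors. It then updates on the signal at every node of all three trees. However, a precision that reveals the signal at one belief can cause herding at another. For example, $q=4/5$ reveals the signal at $b=4/5$ and reveals nothing at $b=5/6$. Their trees thus describe a model in which signals are always published. For that model the classical argument applies (Appendix A.6).

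**Proposition 5.** *If each signal is made public after its recipient acts, then the optimal value is convex for every bounded cost $\beta$.*

## 6 Conclusion

Under its literal hypotheses, the convexity theorem follows from a closed form for the value. With an informative baseline it is false in general. The closed form survives under (2), and for linear costs and $\delta>0$ it accounts for every convex instance. We have not classified the nonlinear costs that give a convex value when (2) fails, nor determined the optimal policy in that range.

## References

- D. Acemoglu, M. Dahleh, I. Lobel and A. Ozdaglar. Bayesian learning in social networks. *Review of Economic Studies* 78, 2011.
- R. Arghal, K. He, S. Saeedi Bidokhti and S. Sarkar. Steering the herd: A framework for LLM-based control of social learning. *ICLR*, 2026. arXiv:2504.02648.
- A. Banerjee. A simple model of herd behavior. *Quarterly Journal of Economics* 107, 1992.
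- S. Bikhchandani, D. Hirshleifer and I. Welch. A theory of fads, fashion, custom, and cultural change as informational cascades. *Journal of Political Economy* 100, 1992.
- F. Brandl, W. Huang and A. Jain. On the inefficiency of social learning. arXiv:2602.08812, 2026.
- V. Krishnamurthy. Quickest detection POMDPs with social learning: Interaction of local and global decision makers. *IEEE Transactions on Information Theory* 58, 2012. arXiv:1007.0571.
- Y. Nyarko. On the convexity of the value function in Bayesian optimal control problems. *Economic Theory* 4, 1994.
- R. Smallwood and E. Sondik. The optimal control of partially observable Markov processes over a finite horizon. *Operations Research* 21, 1973.
- L. Smith, P. N. Sørensen and J. Tian. Informational herding, optimal experimentation, and contrarianism. *Review of Economic Studies* 88, 2021.

## Appendix A: Proofs

### A.1 Preliminaries

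We work with normalized losses. Put

$$
L=-\tfrac{1-\delta}{C}V^*,\qquad \gamma=\tfrac{1-\delta}{C}\beta,\qquad u(b)=\min(b,1-b,t).
$$

Then $t=\min(\gamma(1),1/2)$, and (1) says that $L=u$. The one-period loss is

$$
c(b,q)=\gamma(q)+(1-\delta)\min(b,1-b,1-q).
$$

Write $b'$ for the next public belief. Relabeling the states shows that the problem is symmetric under $b\mapsto1-b$.

For a function $w$ on $[0,1]$ and $x,y\ge0$, let $\hat w(x,y)=(x+y)\,w\big(x/(x+y)\big)$, with $\hat w(0,0)=0$. In particular,

$$
\hat u(x,y)=\min\big(x,\ y,\ t(x+y)\big)
$$

is concave and symmetric. For **all** $b$ and $q$, define

$$
H_w(b,q)=\gamma(q)+(1-\delta)(1-q)+\delta\Big[\hat w\big(bq,(1-b)(1-q)\big)+\hat w\big(b(1-q),(1-b)q\big)\Big].
$$

When $q\ge\max(b,1-b)$, Bayes' rule gives $H_w(b,q)=c(b,q)+\delta\,\mathbb E\,w(b')$. Elsewhere $H_w$ is only an auxiliary function.

**Lemma 6.** *We always have $L\le u$. If $H_u(b,q)\ge u(b)$ for all $b\ge1/2$ and all available $q\ge b$, then $L=u$.*

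*Proof.* Always choosing $p$ loses at most $\min(b,1-b)$, because each agent could act on the prior alone. Choosing $1$ once and $p$ afterwards loses $\gamma(1)$. Hence $L\le u$.

Under the hypothesis, every belief and precision satisfy

$$
u(b)\le c(b,q)+\delta\,\mathbb E\,u(b').
$$

If the agent follows her signal, this is the hypothesis, up to symmetry. If she herds, then $b'=b$ and $c(b,q)\ge(1-\delta)u(b)$. Iterating along any policy, and using that $u$ is bounded, gives $u\le L$. ∎

For Theorem 3(b) we also need the Bellman equation

$$
L(b)=\inf_q\{c(b,q)+\delta\,\mathbb E\,L(b')\}.
$$

It holds for the usual reason. The right side defines a $\delta$-contraction on bounded functions. By iteration, its fixed point is a lower bound on the loss of every policy. A stationary policy that attains the infimum within $\varepsilon$ comes within $\varepsilon/(1-\delta)$ of that bound. Transitions have finite support, so no measurability issue arises.

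### A.2 Proof of Theorem 1: Concave costs

Fix $b$. Since $\gamma$ and $\hat u$ are concave, $q\mapsto H_u(b,q)$ is concave on $[1/2,1]$. At the endpoints,

$$
H_u(b,\tfrac12)=\gamma(\tfrac12)+\tfrac{1-\delta}{2}+\delta u(b)\ge u(b),
\qquad
H_u(b,1)=\gamma(1)\ge u(b).
$$

So $H_u(b,q)\ge u(b)$ for every $q$, and Lemma 6 gives $L=u$. As $u$ is a minimum of affine functions, $V^*$ is convex. ∎

### A.3 Proof of Theorem 2: Counterexample

Here we use the original, unnormalized losses.

Start at $b=1/6$ or $b=5/6$. While the planner chooses $q<5/6$, the belief does not move and each period loses at least $1/6$. A period with $q\ge5/6$ loses at least $\beta(5/6)=1/3$. If the first such period comes after $n$ others, the total loss is at least

$$
\tfrac16\sum_{j=0}^{n-1}2^{-j}+\tfrac13\,2^{-n}=\tfrac13 .
$$

The same bound holds if it never comes.

Now start at $b=4/5$ and always choose the free precision $4/5$. The first agent follows her signal and errs with probability $1/5$. The belief becomes $16/17$ with probability $17/25$, and $1/2$ with probability $8/25$. The second agent therefore errs with probability

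$$
\tfrac{17}{25}\cdot\tfrac1{17}+\tfrac8{25}\cdot\tfrac15=\tfrac{13}{125}.
$$

Every later agent could copy the second, and so errs with probability at most $13/125$. The total loss is at most

$$
\tfrac15+\tfrac{13}{125}\sum_{j\ge1}2^{-j}=\tfrac{38}{125}<\tfrac13. \qquad∎
$$

### A.4 Proof of Theorem 3: The sharp condition

Put $e=1-p$ and

$$
\psi(m)=1-\delta-\frac te+\delta\big(m+2t(1-m)\big).
$$

This function is affine with slope $\delta(1-2t)\in[0,1]$. Inequality (2) is equivalent to $\psi(t)\ge0$.

**Part (a).** We check the hypothesis of Lemma 6. Let $1/2\le b\le q$ and $m=1-b$.

*Case 1: $q=b$.* Here

$$
H_u(b,b)=\gamma(b)+(1-\delta)m+\delta\big[\min\{m^2,\ t(b^2+m^2)\}+2tbm\big].
$$

If the minimum equals its second entry, then $H_u(b,b)\ge(1-\delta)m+\delta t\ge u(b)$.

Otherwise, use $\gamma(b)\ge t(1-m/e)$. This follows from concavity when $b\ge p$, and from non-negativity when $b<p$. It gives

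$$
H_u(b,b)\ge t+m\psi(m)\ge t+\delta m(1-2t)(m-t).
$$

The last expression is a convex combination of $t$ and $m$, so it is at least $u(b)$.

*Case 2: $b\ge p$.* The function $H_u(b,\cdot)$ is concave on $[b,1]$. It is at least $u(b)$ at $q=b$ by Case 1, and it equals $\gamma(1)\ge u(b)$ at $q=1$. It is therefore at least $u(b)$ throughout.

*Case 3: $b<p$.* Let $a=\min(p,q)\ge b$. The function $H_u(\cdot,q)$ is concave and symmetric about $1/2$, so it is non-increasing on $[1/2,1]$. The pair $(a,q)$ falls under Case 1 or Case 2, and (2) gives $1-a\ge e\ge t$. Hence

$$
H_u(b,q)\ge H_u(a,q)\ge u(a)=t\ge u(b).
$$

This proves (a).

**Part (b).** Since (2) fails, we have $e<1/2$ and $t>0$. Write $\gamma(q)=\kappa(q-p)$ on $[p,1]$, with $\kappa>0$. Let $\lambda=L(1/2)$. Lemma 6 gives $\lambda\le t$, and always choosing $p$ gives $\lambda\le e<1/2$. The quadratic

$$
Q(m)=\kappa(e-m)+(1-\delta)m+\delta\big[m^2+2\lambda m(1-m)\big]
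$$

is thus strictly convex, since $Q''=2\delta(1-2\lambda)>0$. Suppose that $L$ is concave. We obtain a contradiction by showing that $L=Q$ on an interval.

For $0<m\le e$, put $b=1-m$, $m^+=m^2/(b^2+m^2)$, and

$$
D(m)=H_L(b,b)=\kappa(e-m)+(1-\delta)m+\delta\big[(b^2+m^2)L(m^+)+2\lambda bm\big].
$$

By symmetry, the Bellman equation and $L(m^+)\le m^+$,

$$
L(m)\le D(m)\le Q(m),\qquad\text{and } D(m)=Q(m)\text{ if }L(m^+)=m^+. \tag{3}
$$

We also claim that, for $0<m\le e$,

$$
L(m)<\min(m,t)\quad\Longrightarrow\quad L(m)=D(m). \tag{4}
$$

Indeed, in the Bellman equation at $b$, every herding precision yields at least $(1-\delta)m+\delta L(m)>L(m)$. So $L(m)$ is the infimum of $H_L(b,\cdot)$ over $[b,1]$. The perspective $\hat L$ of the concave function $L$ is concave, so $H_L(b,\cdot)$ is concave on this interval. Its infimum is therefore $\min\{D(m),\gamma(1)\}$. Since $\gamma(1)\ge t>L(m)$, (4) follows.

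Let $d=\sup\{m\in[0,1/2]:L(m)=m\}$. For small $m>0$ we have $m<t$ and $D(m)\ge\kappa(e-m)>m$, so (4) forces $L(m)=m$. Thus $d>0$. Because $L$ is concave, continuous on $(0,1)$, and satisfies $0\le L(m)\le m$, we have $L(m)=m$ on all of $[0,d]$.

Next let $s=\min(t,e)$. We show that $Q(s)<s$.

- If $s=e$, then $Q(e)=e-\delta e(1-e)(1-2\lambda)<e$.
- If $s=t<e$, then $t=\gamma(1)=\kappa e$. Using $\lambda\le t$ and the failure of (2), we get $Q(t)\le t+t\psi(t)<t$.

By (3), $L(s)<s$, and so $d<s$.

Finally, $d^+<d$ because $0<d<1/2$. For all $m>d$ sufficiently close to $d$, we therefore have $m^+<d$ and $L(m)<m<s$. By (4) and (3), $L(m)=D(m)=Q(m)$ for these $m$. This contradicts the concavity of $L$. ∎

### A.5 Proof of Corollary 4: Optimal policy

Since (A1) implies (A2) and (2), we may assume the latter pair. Then $t\le1-p$. Let $m=\min(b,1-b)$. We check that the stated policy loses $\min(m,t)$, which is optimal by Theorem 3(a).

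- If $m>t$, the policy reveals the state and loses $\gamma(1)=t$.
- If $m\le t$ and $m<1-p$, the agents herd forever with no investment, and the loss is $m$.
- If $m=t=1-p$, then (2) forces $\delta=0$ or $p=1/2$. In the first case only the current error matters. In the second the signal is pure noise and the belief never moves. Either way the loss is $m$. ∎

### A.6 Proof of Proposition 5: Public signals

A *plan* specifies each $q_i$ as a function of the first $i-1$ signals, and each action as a function of the first $i$ signals. Given the state, the law of play under a plan does not depend on the prior. Its expected payoff is therefore affine in $b$.

At a fixed prior, any policy together with the agents' responses is a plan. Conversely, replacing a plan's actions by the agents' Bayesian choices changes no signal or precision cost, and raises no error probability. The optimal value is thus the supremum of these affine functions, and is convex. ∎
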